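# Robust Appointment Scheduling with Waiting Time Guarantees: A Corrected Hardness Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Bauerhenne, Kolisch, and Schulz minimize the worst-case cost of idle time and overtime subject to a bound on every customer's wait. Their main theorem asserts $\mathcal{NP}$-hardness for zero no-shows, identical guarantees, zero overtime cost, and idle time costs that step down once. ***Methodology/results:*** We solve this case in polynomial time, so the theorem as printed is false unless $\mathcal P=\mathcal{NP}$. We then keep the first three assumptions, allow arbitrary idle time costs in $\{0,1\}$, and prove strong $\mathcal{NP}$-hardness by a direct reduction that needs no lemma. Ordinary $\mathcal{NP}$-hardness already holds when exactly one gap between appointments is free. We also give short proofs of their scheduling rule for non-increasing idle time costs and of their sequencing rule for constant idle time costs and zero no-shows. ***Managerial implications:*** With zero no-shows, identical guarantees, and zero overtime cost, sorting suffices unless a cheap gap lies between two more expensive ones.

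## 1. Introduction

A provider who promises short waits must leave slack between appointments, and slack becomes idle time when services are quick. Bauerhenne, Kolisch, and Schulz (2024), henceforth BKS, model this conflict as the Robust Appointment Scheduling Problem with Waiting Time Guarantees (RASWTG). Their main theoretical conclusion is that RASWTG is $\mathcal{NP}$-hard, even without no-shows and with identical guarantees. Their argument first determines the worst-case scenarios and the optimal appointment times. It then relates the resulting sequencing problem to Subset Sum through a chain of integer programs.

This paper proves that conclusion directly from the definition of the problem. One hypothesis of their formal statement has to change. **We do not prove Theorem 1 of BKS with its printed pattern of idle time costs, because we show that this statement would imply $\mathcal P=\mathcal{NP}$.** There are three contributions.

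**A Short Hardness Proof.** For zero no-shows, identical guarantees, zero overtime cost, and idle time costs in $\{0,1\}$, deciding whether the optimal cost is zero is strongly $\mathcal{NP}$-hard. The proof compares two scenarios and uses no information about optimal schedules.

**A Correction.** Under the same first three assumptions, sorting solves the problem whenever the idle time costs between appointments are unimodal. This covers every instance of the printed theorem.

**Short Proofs of the Optimal Rules.** For a fixed sequence and non-increasing idle time costs, the scheduling rule of BKS follows from one summation by parts. For constant idle time costs and zero no-shows, their sequencing rule is an instance of the earliest-due-date rule.

Section 2 discusses earlier work. Section 3 presents the model and the complexity results, and Section 4 the two rules. Section 5 concludes, and the Appendix contains all proofs.

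## 2. Literature Review

### 2.1. Robust Weighted Sum Models

Mittal et al. (2014) minimize a worst-case weighted sum of idle time and delay when service times lie in intervals. Schulz and Udwani (2019) allow heterogeneous idle time costs. They prove that sequencing is strongly $\mathcal{NP}$-hard with two cost values, by a reduction from min-sum scheduling on parallel machines. They also observe that a zero idle time cost makes the jobs on its two sides independent. Our reduction uses this decoupling idea. Their hardness result concerns a model without waiting time constraints, and we do not rely on it.

### 2.2. Waiting Time Constraints

Benjaafar et al. (2023) book each customer as early as a bound on the expected wait permits. BKS treat worst-case waits, and the model and both rules in Section 4 are due to them. We refer throughout to the arXiv version of their paper and have not compared it with the journal text. We know of no other hardness proof for RASWTG and of no earlier correction.

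## 3. Robust Appointment Scheduling with Waiting Time Guarantees

### 3.1. Mathematical Model

All data are non-negative rationals. Customer $j\in[n]:=\{1,\dots,n\}$ has a service time $p_j\in[\underline p_j,\bar p_j]$ and a guarantee $W_j$. We call $d_j:=\bar p_j-\underline p_j$ the customer's *width*. Exactly $k$ customers show up. A *scenario* consists of the service times and a vector $\lambda\in\{0,1\}^n$ with $k$ ones that marks these customers.

A *schedule* consists of a service sequence and appointment times $A_1=0$ and $A_2,\dots,A_n\ge0$. Once a sequence is fixed, we number the customers by position. With $q_i:=\lambda_ip_i$ and $C_0:=0$, the start and completion times are
$$S_i=\max\{A_i,C_{i-1}\},\qquad C_i=S_i+q_i .$$
These times are non-decreasing in all appointment times and service times. Unrolling the recursion gives the standard formula
$$C_i=\max_{l\le i}\,(A_l+q_l+\dots+q_i). \tag{1}$$

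Let $L$ be the length of the planning horizon, and put $A_{n+1}:=L$ and $S_{n+1}:=\max\{L,C_n\}$. The idle time before position $i\in[n+1]$ is $S_i-C_{i-1}=(A_i-C_{i-1})^+$ and has unit cost $c_i$. Overtime has unit cost $c_o$. Thus
$$\mathrm{cost}=\sum_{i=1}^{n+1}c_i\,(A_i-C_{i-1})^+ +c_o\,(C_n-L)^+ .$$
A schedule is *feasible* if, in every scenario, every customer $i$ who shows up has waiting time $(C_{i-1}-A_i)^+\le W_i$. RASWTG asks for a feasible schedule of minimum worst-case cost.

### 3.2. Complexity Analysis

Both theorems of this subsection concern the setting
$$k=n,\qquad W_1=\dots=W_n=W,\qquad c_o=0. \tag{2}$$

**Theorem 1 ($\mathcal{NP}$-Hardness).** *For instances satisfying (2) with $c_1,\dots,c_n\in\{0,1\}$ and $c_{n+1}=0$, deciding whether the optimal cost is zero is strongly $\mathcal{NP}$-hard. It is $\mathcal{NP}$-hard even if exactly one of $c_1,\dots,c_n$ is zero.*

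The idea is that free gaps cut the day into blocks. At zero cost, no block contains idle time, so the last customer of a block may have to wait for all the others. The guarantee therefore acts as a bin capacity.

**Remark 1.** Since the threshold is zero, RASWTG has no polynomial-time approximation algorithm with any finite ratio unless $\mathcal P=\mathcal{NP}$.

Theorem 1 of BKS asserts hardness under (2) with the cost pattern
$$c_1=\dots=c_\sigma>c_{\sigma+1}=\dots=c_n\qquad\text{for some }\sigma\in[n-1]. \tag{3}$$
The next result shows why we cannot retain this pattern.

**Theorem 2 (Unimodal Idle Time Costs).** *Assume (2), $n\ge2$, and $c_2\le\dots\le c_s\ge\dots\ge c_n$ for some $s\in\{2,\dots,n\}$. The costs $c_1$ and $c_{n+1}$ are arbitrary. Then RASWTG can be solved with $O(n\log n)$ arithmetic operations and comparisons. If $c_2\ge\dots\ge c_n$, it is optimal to serve the customers in non-decreasing order of width.*

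Pattern (3) is the special case $s=2$ with two cost values, which gives the following.

**Corollary 1.** *RASWTG under (2) and (3) is solvable in polynomial time. It is not $\mathcal{NP}$-hard unless $\mathcal P=\mathcal{NP}$.*

**Remark 2.** The gap in the original reduction can be located. That reduction uses $c_1=\dots=c_\sigma=1$ and zero costs afterwards, so the best cost for a given sequence is $(d_1+\dots+d_{\sigma-1}-W)^+$. BKS group the sequences by the first index at which the partial sums of the widths reach $W$, and embed Subset Sum in the optimization within a group. RASWTG, however, optimizes over all groups. A sequence with $d_1+\dots+d_{\sigma-1}<W$ is allowed and costs nothing, so the constraint of Subset Sum is not enforced. It is always optimal to begin with the $\sigma-1$ narrowest customers.

## 4. Optimal Scheduling and Sequencing

The two rules of BKS are unaffected by the correction. In this section, guarantees may differ between customers and $c_o$ may be positive.

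### 4.1. Sequencing under Constant Idle Time Costs and Zero No-Shows

**Theorem 3 (Optimal Customer Sequence; BKS).** *If $k=n$ and $c_1=\dots=c_{n+1}=c$, it is optimal to serve the customers in non-decreasing order of $e_j:=c\,d_j+(c+c_o)W_j$.*

The index stated by BKS corresponds to the normalization $c=1$. Our proof reads $c\,d_j$ as a processing time and $e_j$ as a due date. The rule then becomes that of Jackson (1955) for minimizing maximum lateness.

### 4.2. Scheduling under Non-Increasing Idle Time Costs

Fix a sequence and let $k\ge1$. For $l<i$, let $U_{li}$ be the sum of the $\min\{k-1,\,i-l\}$ largest numbers among $\bar p_l,\dots,\bar p_{i-1}$. The As Soon As Possible (ASAP) rule sets
$$A_1^*=0,\qquad A_i^*=\Big(\max_{l<i}\,(A_l^*+U_{li})-W_i\Big)^+\quad(i=2,\dots,n). \tag{4}$$
BKS compute $U_{li}$ by a linear program, and sorting gives the same value in polynomial time. For $k=0$, put $A^*=0$.

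**Theorem 4 (Optimal Appointment Times; BKS).** *If $c_1\ge\dots\ge c_{n+1}$, the times $A^*$ are optimal for the given sequence. Indeed, among all feasible times for this sequence, they minimize the cost in every scenario.*

BKS sum by parts over the appointments preceded by positive idle time, a set that changes with the schedule. Summing over all positions instead makes the cost visibly monotone in the appointment times.

## 5. Conclusion

RASWTG is strongly $\mathcal{NP}$-hard because free gaps turn waiting time guarantees into bin capacities. With zero no-shows, identical guarantees, and zero overtime cost, one free gap between costly ones already gives $\mathcal{NP}$-hardness, whereas unimodal costs are handled by sorting. We leave open the complexity of pattern (3) with customer-specific guarantees or with no-shows.

## Appendix. Proofs

The proofs of Theorems 1, 2, and 4 are independent of each other. Theorem 3 comes last because it uses Theorem 4.

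### Proof of Theorem 1

Given $mt$ non-negative integers $a_1,\dots,a_{mt}$ with sum $mB$, we ask whether they can be split into $m$ groups of $t$ numbers, each with sum $B$. For $t=3$, this is the strongly $\mathcal{NP}$-hard 3-Partition problem. For $m=2$, it contains the $\mathcal{NP}$-hard Partition problem: pad $t$ given numbers with $t$ zeros. (See Garey and Johnson 1979, problems SP15 and SP12.)

Create a customer with service interval $[0,a_j]$ for each $j$, and $m$ *long* customers with interval $[0,B+1]$. Divide the $n=m(t+1)$ positions into $m$ consecutive blocks of size $t+1$. Set $c_i=0$ at the first position of each of the blocks $2,\dots,m$, and $c_i=1$ at all other positions $i\in[n]$. Let $k=n$, $W=B$, and $c_{n+1}=c_o=0$, so that $L$ is irrelevant. For $m=2$, exactly one of $c_1,\dots,c_n$ is zero. We show that a split exists if and only if some feasible schedule has worst-case cost zero.

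*Suppose a split exists.* Fill block $r$ with the $r$th group followed by a long customer, and give the whole block the appointment time $(r-1)(2B+1)$. Each block finishes by the time the next one is due, so nobody waits longer than $B$. There is no idle time inside a block, so the cost is zero in every scenario.

*Suppose a feasible schedule has worst-case cost zero.* Fix a block. In the scenario $p=0$, there is no idle time inside the block, so all its services start at the same time $T$. In particular, its last appointment time is at most $T$. In the scenario $p=\bar p$, the block starts no earlier than $T$. Its last customer then waits at least the sum of the maximum service times of its first $t$ customers, so this sum is at most $B$. Hence the $m$ long customers occupy the last positions of the $m$ blocks. The other customers form $m$ groups of size $t$, each with sum at most $B$. As the total is $mB$, each sum equals $B$. $\square$

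### Proof of Theorem 2

Every idle time is non-increasing in $p$, and $c_o=0$. The worst-case cost of a schedule is therefore $\sum_{i=2}^{n+1}c_ix_i$, where $x_i$ is the idle time before position $i$ in the scenario $\underline p$. Write $x(R):=\sum_{i\in R}x_i$ and $X:=x_2+\dots+x_{n+1}$.

Let $\delta_1\le\dots\le\delta_n$ be the sorted widths, and put
$$b_r:=(\delta_1+\dots+\delta_r-W)^+\quad(0\le r<n),\qquad X^*:=\max\Big\{b_{n-1},\;L-\sum_j\underline p_j\Big\}.$$
List the positions $2,\dots,n$ as $i_1,\dots,i_{n-1}$ by starting at $s$ and repeatedly adding a most expensive unlisted neighbor of the listed positions. Each $R_r:=\{i_1,\dots,i_r\}$ is an interval. By unimodality, the costs $\gamma_r:=c_{i_r}$ are non-increasing. Put $\gamma_n:=\min\{c_2,\dots,c_{n+1}\}\le\gamma_{n-1}$.

*Lower bound.* Take any feasible schedule and write $R_r=\{l+1,\dots,i\}$. Let $T$ be the start time of customer $l$ under $\underline p$. Customer $i$ does not start before $A_i$ in this scenario, so
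$$A_i\le T+\underline p_l+\dots+\underline p_{i-1}+x(R_r).$$
Under $\bar p$, we have $C_{i-1}\ge T+\bar p_l+\dots+\bar p_{i-1}$. Subtracting gives $W\ge d_l+\dots+d_{i-1}-x(R_r)$. This sum contains $r$ widths and $x\ge0$, so $x(R_r)\ge b_r$. Since idle time and service together cover $[0,L]$, we also have $X\ge X^*$. Summation by parts and $c_{n+1}\ge\gamma_n$ yield
$$\sum_{i=2}^{n+1}c_ix_i\;\ge\;\sum_{r=1}^{n-1}(\gamma_r-\gamma_{r+1})\,x(R_r)+\gamma_nX\;\ge\;\sum_{r=1}^{n-1}(\gamma_r-\gamma_{r+1})\,b_r+\gamma_nX^*. \tag{5}$$

*A schedule attaining the bound.* For $r<n$, put the customer of width $\delta_r$ in position $i_r-1$. Put the remaining customer last. Let $y_{i_r}:=b_r-b_{r-1}$ and $y_{n+1}:=0$, so that $0\le y_h\le d_{h-1}$ for $2\le h\le n$. Obtain $x$ from $y$ by adding $X^*-b_{n-1}$ to one coordinate of cost $\gamma_n$, and set
$$A_i:=\sum_{h<i}\underline p_h+\sum_{h=2}^{i}x_h\qquad(i\in[n]).$$
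This schedule is feasible by (1), because for all $l<i\le n$,
$$A_l+\sum_{h=l}^{i-1}\bar p_h-A_i=\sum_{h=l+1}^{i}(d_{h-1}-x_h)\le\sum_{h=2}^{n}(d_{h-1}-y_h)=\sum_{r=1}^{n-1}\delta_r-b_{n-1}\le W.$$

Under $\underline p$, the idle time before position $i\in\{2,\dots,n\}$ is $x_i$. The final idle time is $(L-\sum_j\underline p_j-X^*+x_{n+1})^+$. This equals $x_{n+1}$, since $X^*\ge L-\sum_j\underline p_j$ with equality if $x_{n+1}>0$. The worst-case cost is thus
$$\sum_{r=1}^{n-1}\gamma_r(b_r-b_{r-1})+\gamma_n(X^*-b_{n-1}),$$
which is the right-hand side of (5).

The construction needs one sort and $O(n)$ further operations. If $c_2\ge\dots\ge c_n$, take $s=2$. Then $i_r=r+1$, so the sequence is sorted by width. $\square$

### Proof of Theorem 4

Fix a scenario. The total idle time up to the start of position $i\in[n+1]$ is $I_i:=S_i-(q_1+\dots+q_{i-1})$. With $c_{n+2}:=0$, summation by parts gives
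$$\mathrm{cost}=\sum_{i=1}^{n+1}(c_i-c_{i+1})\,I_i+c_o\,(C_n-L)^+ .$$
All coefficients are non-negative, so the cost is non-decreasing in $A_1,\dots,A_n$. It remains to show that $A^*$ is the componentwise smallest feasible vector. This is clear for $k=0$, so let $k\ge1$.

If customer $i$ shows up, exactly $k-1$ other customers do, and any choice of them is possible. The largest value of $q_l+\dots+q_{i-1}$ over these scenarios is therefore $U_{li}$. By (1), times $A\ge0$ with $A_1=0$ are feasible exactly when
$$A_i\ge A_l+U_{li}-W_i\qquad\text{for all }l<i\le n.$$
Thus $A^*$ is feasible, and induction on $i$ gives $A_i\ge A_i^*$ for every feasible $A$. $\square$

### Proof of Theorem 3

Fix a sequence. By Theorem 4, we may use the times $A^*$. Put $P_i:=\bar p_1+\dots+\bar p_{i-1}$. Since $k=n$, induction in (4) gives $A_i^*=(P_i-W_i)^+$, the maximum being attained at $l=1$. By (1),
$$S_{n+1}=\max\Big\{L,\ \sum_jp_j,\ \max_{l\in[n]}\,(P_l-W_l+p_l+\dots+p_n)\Big\}.$$
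The total idle time is $S_{n+1}-\sum_jp_j$ and the overtime is $S_{n+1}-L$. Hence
$$\mathrm{cost}=(c+c_o)S_{n+1}-c\sum_jp_j-c_oL$$
is a maximum of $n+2$ affine functions of $p$. With $K:=c_o(\sum_j\bar p_j-L)$, their maxima over all scenarios are
$$c\Big(L-\sum_j\underline p_j\Big),\qquad K,\qquad K+c\,(d_1+\dots+d_l)-e_l\quad(l\in[n]).$$
The last value is attained with minimum service times before position $l$ and maximum service times from $l$ on.

It therefore suffices to minimize $\max_l\,\big(c\,(d_1+\dots+d_l)-e_l\big)$ over all sequences. We recall the classical argument for Jackson's rule. Number the customers so that $e_1\le\dots\le e_n$, and fix $l$. In any sequence, let $j$ be the last of the customers $1,\dots,l$ to be served. The widths up to and including $j$ sum to at least $d_1+\dots+d_l$, and $e_j\le e_l$. So every term of the sorted sequence is at most some term of any other sequence, and the sorted sequence is optimal. $\square$
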